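# Extending the m–MAD Model to Guarantee Exact or Approximate Efficiency of Every Optimal Portfolio

Claude

*Autonomous unpublished manuscript*

Michalowski and Ogryczak proved that an optimal portfolio of their m–MAD model is efficient under second degree stochastic dominance (SSD), unless a dominating portfolio has the same mean and the same $m$ semideviations. This exception persists for every $m$. We give two extensions of the model, for portfolios subject to linear constraints. The first adds $k$ levels of folded deviations. It is SSD consistent for all integrable returns and, for $T$ scenarios, costs $2(k+1)T$ additional inequalities. If the returns lie in $[0,1]$, a portfolio dominating an optimal one can reduce the expected shortage by at most $2^{1-k}$ at any target. The second extension removes the exception for arbitrary scenario probabilities with $O(T\log T)$ additional inequalities, against order $T^2$ for the Gini model, although its objective need not be SSD consistent. Both orders are optimal among linear programming models that do not depend on the returns or on the feasible set. Exact efficiency needs $\log_2 T!$ inequalities. Efficiency within $\varepsilon$ needs order $T\log\min\{T,1/\varepsilon\}$ when the scenarios are equally likely and this minimum is large.

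Keywords: Portfolio Optimization, Stochastic Dominance, Linear Programming, Extended Formulations

## 1. INTRODUCTION

Since the work of Markowitz [12], portfolios have commonly been chosen by trading expected return against a scalar measure of risk. The MAD model of Konno and Yamazaki [8] uses the mean absolute deviation, which makes the problem a linear program (LP) when returns are given by scenarios. A basic requirement on such a model is that it should not select a portfolio that is dominated under second degree stochastic dominance (SSD).

Ogryczak and Ruszczyński [15] showed that the MAD model meets this requirement, apart from ties, when its trade-off coefficient is at most one. Michalowski and Ogryczak [13] introduced the m–MAD model, which penalizes $m$ recursively defined semideviations. Their main theorem [13, Theorem 4] states that, for nonincreasing trade-offs in $(0,1]$, an optimal portfolio can be dominated only by one with the same mean and the same $m$ semideviations. As we show in Section 2, the loss hidden in this exception does not shrink as $m$ grows.

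The recursion was later applied to other risk measures [9]. Combinations of $m$ conditional values at risk (CVaR) [11] also have $O(mT)$ constraints for $T$ scenarios, but they can leave a loss of order $1/m$. The established LP model without an exception uses Gini's mean difference [20, 16, 10] and has order $T^2$ constraints. For equally likely scenarios, the Gini objective and the ordered averages of [14] can be written with $O(T\log T)$ constraints by the construction of Goemans [6]. That construction needs symmetry in the scenarios. To our knowledge, order $T^2$ has remained the best general bound for arbitrary probabilities, and no lower bound covering all LP models has been given.

This paper determines, up to constant factors, what it costs to reduce or remove the exception. Our folded model keeps the SSD consistency of m–MAD for all integrable returns. With $k$ additional levels it restricts the exception to portfolios that also tie at $2^{k+1}-1$ targets, so that for bounded returns the loss falls exponentially in $k$. Our ordered model has no exception and needs $O(T\log T)$ additional inequalities for any scenario probabilities. We then prove matching lower bounds for all LP models that are independent of the returns and of the feasible set. The bound for exact efficiency holds for all probabilities, and the bound for approximate efficiency holds for equal ones.

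Section 2 recalls the m–MAD model and the limits of its efficiency theorem. Section 3 introduces the two extensions and their LP forms. Their relation to stochastic dominance is established in Section 4, and the lower bounds in Section 5. Section 6 discusses the results.

## 2. THE m–MAD MODEL

The rates of return $R_1,\dots,R_n$ are integrable random variables. The feasible set $Q$ is a nonempty polytope of nonnegative weight vectors summing to one. A portfolio $\mathbf x\in Q$ has return $R_{\mathbf x}=\sum_jR_jx_j$, mean $\mu(\mathbf x)$ and absolute deviation $\delta(\mathbf x)=E|R_{\mathbf x}-\mu(\mathbf x)|$. With $a_+=\max\{a,0\}$, its expected shortage at the target $\eta$ is
$$F_{\mathbf x}(\eta)=E(\eta-R_{\mathbf x})_+ .$$
This function is convex, nondecreasing and 1-Lipschitz in $\eta$. One has $\delta(\mathbf x)=2F_{\mathbf x}(\mu(\mathbf x))$, and the variance is given by [15]
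$$\sigma^2(\mathbf x)=2\int_{-\infty}^{\infty}\big(F_{\mathbf x}(\eta)-(\eta-\mu(\mathbf x))_+\big)\,d\eta. \tag{1}$$

We write $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x}$ if $F_{\mathbf x'}\le F_{\mathbf x}$ everywhere. Since $F_{\mathbf x}(\eta)$ is convex in $\mathbf x$,
$$R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x}\quad\Rightarrow\quad R_{(1-\tau)\mathbf x+\tau\mathbf x'}\succeq_{SSD}R_{\mathbf x}\quad\text{for }0\le\tau\le1. \tag{2}$$
We measure the advantage of a dominating portfolio by
$$\Delta(\mathbf x',\mathbf x)=\sup_\eta\,\big(F_{\mathbf x}(\eta)-F_{\mathbf x'}(\eta)\big).$$
A portfolio $\mathbf x\in Q$ is *$\varepsilon$-efficient* if $\Delta(\mathbf x',\mathbf x)\le\varepsilon$ for every $\mathbf x'\in Q$ with $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x}$. For $\varepsilon=0$ this is the usual efficiency under SSD.

Put $\mu_0(\mathbf x)=\mu(\mathbf x)$ and, for $i=1,\dots,m$,
$$\bar\delta_i(\mathbf x)=F_{\mathbf x}(\mu_{i-1}(\mathbf x)),\qquad \mu_i(\mathbf x)=\mu_{i-1}(\mathbf x)-\bar\delta_i(\mathbf x)=E\min\{R_{\mathbf x},\mu_{i-1}(\mathbf x)\}.$$
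The m–MAD model maximizes over $Q$ the function
$$f(\mathbf x)=\mu(\mathbf x)-\sum_{i=1}^m\lambda_i\bar\delta_i(\mathbf x)=\sum_{i=0}^m\alpha_i\mu_i(\mathbf x), \tag{3}$$
where $\alpha_i=\lambda_i-\lambda_{i+1}$, $\lambda_0=1$ and $\lambda_{m+1}=0$. Except in Proposition 2, we assume
$$1\ge\lambda_1\ge\dots\ge\lambda_m>0. \tag{4}$$

**PROPOSITION 1** (Michalowski and Ogryczak) [13, Theorem 3]: If $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x''}$, then $\mu_i(\mathbf x')\ge\mu_i(\mathbf x'')$ for $i=0,\dots,m$. A strict inequality at one index forces strict inequalities at all later indices.

By (4), all $\alpha_i$ are nonnegative and $\alpha_m>0$. Hence $f$ is *SSD consistent*: dominance implies $f(\mathbf x')\ge f(\mathbf x'')$. Equality then holds only if the means and all $m$ semideviations agree. This gives the main theorem of [13]. Its hypothesis cannot be weakened.

**PROPOSITION 2:** If positive $\lambda_1,\dots,\lambda_m$ violate (4), then there is a problem with two securities whose unique m–MAD optimal portfolio is not efficient under SSD.

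**PROOF:** Some $\alpha_i$ is negative. Choose $0<q<1/3$ so small that $A=\sum_{j=i}^m\alpha_j(3q)^{j-i}<0$.

If $i=0$, let one security return 0, and let the other return 1 with probability $3q$ and 0 otherwise. Weight $\tau$ on the second gives $f=3q\tau A$. So the dominated first security is the unique optimum.

If $i\ge1$, consider a return with values $0,c,c,1$ and probabilities $1-3q,q,q,q$. By continuity, some $c\in(0,1)$ satisfies $\mu_{i-1}=c$. The means $\mu_j$ are positive and strictly decreasing. Replace $c,c$ by $c-\tau,c+\tau$. For $0\le\tau\le\tau_0$ with $\tau_0>0$ small, this leaves $\mu_0,\dots,\mu_{i-1}$ unchanged and lowers $\mu_j$ by $q\tau(3q)^{j-i}$ for $j\ge i$. Thus $f$ rises by $-q\tau A$. Take the two securities with $\tau=0$ and $\tau=\tau_0$. The latter is the unique optimum, and the former strictly dominates it. ■

The exception cannot simply be deleted either. Take three equally likely scenarios and two securities with returns
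$$(0,\ 1/2,\ 1)\qquad\text{and}\qquad(0,\ 3/4,\ 3/4).$$
Every mixture has mean $1/2$, and its return truncated at the mean is $(0,1/2,1/2)$. Hence all mixtures are m–MAD optimal, whatever $m$ and $\lambda_i$ are. Yet the second security dominates the first and reduces the expected shortage at $\eta=3/4$ by $1/12$.

Combinations of $m$ CVaR measures with fixed levels do only somewhat better. Among $T$ equally likely scenarios, take a block of $2j$ consecutive ranks with no level in its interior, and a return that jumps from 0 to 1 in the middle of the block. Averaging over the block, fully or partly, changes none of the $m$ measures. Full averaging gives $\Delta=j/(2T)$, which for large $T$ can be made about $1/(4m+4)$.

In the *scenario case* there are $T\ge2$ scenarios with probabilities $p_t>0$ and returns $r_{jt}$. A portfolio has the return vector $\mathbf y$ with $y_t=\sum_jr_{jt}x_j$. An *LP model of size $M$* is an objective
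$$\varphi(\mathbf y)=\max_{\mathbf z}\{\mathbf c^{\top}(\mathbf y,\mathbf z):(\mathbf y,\mathbf z)\in P\}, \tag{5}$$
finite on $[0,1]^T$, where $P$ is given by $M$ linear inequalities (sign constraints included) and any number of linear equations. The data $P$ and $\mathbf c$ may depend on the probabilities, but not on the returns or on $Q$. Sizes add under nonnegative combinations of models.

The m–MAD model has size $2mT$. It maximizes $\sum_i\alpha_iz_i$ subject to $z_0=\sum_tp_ty_t$ and
$$d_{ti}\ge0,\qquad d_{ti}\ge z_{i-1}-y_t,\qquad z_i=z_{i-1}-\sum_tp_td_{ti}.$$
Indeed, induction gives $z_i\le\mu_i$, with equality for the smallest admissible $d_{ti}$.

## 3. EXTENDED m–MAD MODELS

Each level of the m–MAD recursion takes a positive part and so examines one new target. If absolute values are taken instead, each level can double the number of targets. Folding of this kind underlies the polyhedral approximations of Ben-Tal and Nemirovski [4] and the sawtooth approximation of the square [19, 3]. We use a homogeneous version of the latter, scaled by the portfolio's own absolute deviation.

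For an integer $k\ge0$, define the *folded deviations*
$$D_0=|R_{\mathbf x}-\mu(\mathbf x)|,\qquad D_i=\big|D_{i-1}-2^{-i}(D_0+\delta(\mathbf x))\big|\quad\text{for }i=1,\dots,k.$$
With $c_k=\sum_{i=1}^k4^{-i}$, let
$$h_k(\mathbf x)=\mu(\mathbf x)-\frac{1-c_k}{2}\,\delta(\mathbf x)-\frac14\sum_{i=1}^k2^{-i}\,ED_i .$$
The *folded m–MAD model* is
$$\max\{(1-\theta)f(\mathbf x)+\theta h_k(\mathbf x):\mathbf x\in Q\},\qquad 0<\theta\le1. \tag{6}$$
The limiting value $\theta=0$ gives the m–MAD model. Like $f$, the objective depends only on the distribution of the return and commutes with shifts and positive changes of scale.

By (3), $f$ is an average of $m+1$ criteria. The function $h_k$ is an average of $N=2^k$ criteria of the form
$$\nu_v(\mathbf x)=\mu(\mathbf x)-\tfrac12E\max\{(1-v)D_0,\ v\,\delta(\mathbf x)\},\qquad0\le v<1.$$
Note that $\nu_0=\mu_1$.

**PROPOSITION 3:** $\displaystyle h_k(\mathbf x)=\frac1N\sum_{l=0}^{N-1}\nu_{l/N}(\mathbf x)$.

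**PROOF:** For $d,s\ge0$ put $e_0=d$, $e_i=|e_{i-1}-2^{-i}(d+s)|$ and
$$\psi(d,s)=(1-c_k)(d+s)+\sum_{i=1}^k2^{-i}e_i .$$
Since $ED_0=\delta$, we have $h_k=\mu-\frac14E\psi(D_0,\delta)$. We claim that
$$\psi(d,s)=\frac{d+s}{N}+\frac2{N^2}\sum_{l=1}^{N-1}\max\{(N-l)d,\ ls\}. \tag{7}$$
By homogeneity we may take $d=u$ and $s=1-u$ with $0\le u\le1$. By induction on $i\ge1$, $e_i$ is the distance from $u$ to the nearest odd multiple of $2^{-i}$.

Let $j/N<u<(j+1)/N$, where $j/N=\sum_{i=1}^k\beta_i2^{-i}$ with $\beta_i\in\{0,1\}$. On this interval $e_i$ has slope $2\beta_i-1$, so the left side of (7) has slope $(2j+1)/N-1$. The $l$th maximum on the right equals $l(1-u)+(Nu-l)_+$, so the right side has slope
$$\frac2{N^2}\Big(Nj-\frac{N(N-1)}2\Big)=\frac{2j+1}N-1.$$
Both sides are continuous and equal 1 at $u=0$. This proves (7).

Now substitute $(D_0,\delta)$ in (7) and take expectations. The first term supplies the summand $l=0$ of the assertion, and the others supply $l=1,\dots,N-1$. ■

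In the scenario case, consider the program
$$\max\quad z_0-\frac{1-c_k}2\,s-\frac14\sum_{i=1}^k2^{-i}\sum_{t=1}^Tp_te_{ti} \tag{8}$$
subject to
$$z_0=\sum_tp_ty_t,\qquad s=\sum_tp_te_{t0}, \tag{9}$$
$$e_{t0}\ge\pm(y_t-z_0)\quad\text{for }t=1,\dots,T, \tag{10}$$
$$e_{ti}\ge\pm\big(e_{t,i-1}-2^{-i}(e_{t0}+s)\big)\quad\text{for }t=1,\dots,T;\ i=1,\dots,k. \tag{11}$$

**PROPOSITION 4:** The value of (8)–(11) is $h_k(\mathbf x)$. Thus $h_k$ is an LP model of size $2(k+1)T$.

**PROOF:** Giving $e_{ti}$ the value of $D_i$ in scenario $t$ attains $h_k(\mathbf x)$. We must show that slack in the constraints does not help.

Take a feasible solution, fix $t$, and put $\omega=e_{t0}+s$. For $k\ge1$ define, on $[0,\infty)$,
$$V_k(e)=2^{-k}e,\qquad V_i(e)=2^{-i}e+V_{i+1}\big(|e-2^{-i-1}\omega|\big)\quad\text{for }1\le i<k.$$
If $V_{i+1}$ is $2^{-i}$-Lipschitz, then $V_i$ is nondecreasing and $2^{1-i}$-Lipschitz. Hence every $V_i$ is nondecreasing. Backward induction with (11) gives $\sum_{j\ge i}2^{-j}e_{tj}\ge V_i(e_{ti})$, and also $V_1(e_{t1})\ge V_1(|e_{t0}-\omega/2|)$. Therefore
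$$(1-c_k)(e_{t0}+s)+\sum_{i=1}^k2^{-i}e_{ti}\ \ge\ \psi(e_{t0},s),$$
which holds trivially for $k=0$ as well. So (8) is at most $\mu(\mathbf x)-\frac14\sum_tp_t\psi(e_{t0},s)$. By (7), $\psi$ is nondecreasing in each argument. Since $e_{t0}\ge|y_t-\mu(\mathbf x)|$ and $s\ge\delta(\mathbf x)$, the bound is at most $h_k(\mathbf x)$. ■

The second extension is defined in the scenario case only. Choose positive weights summing to one such that
$$w_i>\kappa\,w_{i+1}\quad\text{for }i=1,\dots,T-1,\qquad\text{where }\kappa=\frac{\max_tp_t}{\min_tp_t}. \tag{12}$$
For example, $w_i$ may be proportional to $(2\kappa)^{-i}$. Let $y_{(1)}\le\dots\le y_{(T)}$ be the ordered returns and put $g(\mathbf y)=\sum_iw_iy_{(i)}$. The *ordered m–MAD model* is
$$\max\{(1-\theta)f(\mathbf x)+\theta g(\mathbf y):\mathbf x\in Q\},\qquad0<\theta\le1. \tag{13}$$
Ordered averages were applied to equally likely scenarios in [14], and rapidly decreasing weights were used in [18] to represent the lexicographic maximin order. Here the probabilities enter $g$ only through $\kappa$. The function $g$ is therefore symmetric even when the probabilities are unequal, and sorting networks apply to it.

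**PROPOSITION 5** (Goemans [6]; Kaibel and Pashkovich [7]): The function $g$ is an LP model of size $O(T\log T)$.

**PROOF:** We recall the argument. Take a sorting network with $O(T\log T)$ comparators [1] and input $\mathbf y$. Replace a comparator with inputs $a,b$, lower output $a'$ and upper output $b'$ by
$$a'+b'=a+b,\qquad a'\le a,\qquad a'\le b.$$
Require the final output $\mathbf z$ to be nondecreasing, and maximize $\sum_iw_iz_i=g(\mathbf z)$. Exact sorting attains $g(\mathbf y)$.

Conversely, $(a,b)$ is always a convex combination of $(a',b')$ and $(b',a')$. The function $g(\mathbf y)=\min_\pi\sum_iw_iy_{\pi(i)}$ is concave and symmetric, so no comparator increases it. Thus $g(\mathbf z)\le g(\mathbf y)$. ■

## 4. THE EXTENDED MODELS AND STOCHASTIC DOMINANCE

For $b\ge0$ put $G_{\mathbf x}(\eta,b)=F_{\mathbf x}(\eta+b)+F_{\mathbf x}(\eta-b)$. The identity $\max\{|z|,b\}=z+(b-z)_++(-b-z)_+$ gives
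$$\nu_v(\mathbf x)=\mu(\mathbf x)-\frac{1-v}2\,G_{\mathbf x}\Big(\mu(\mathbf x),\ \frac{v\,\delta(\mathbf x)}{1-v}\Big). \tag{14}$$
Thus $\nu_v$ examines two targets placed symmetrically about the mean. Targets at most one semideviation below the mean were considered in [13, Section 5]. In the form (14), consistency holds at every distance from the mean.

**PROPOSITION 6:** If $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x''}$, then $\nu_v(\mathbf x')\ge\nu_v(\mathbf x'')$ for all $0\le v<1$.

**PROOF:** Mark the quantities of the two portfolios by primes. Put $\gamma=\mu'-\mu''\ge0$, $b'=v\delta'/(1-v)$ and $b''=v\delta''/(1-v)$. We have
$$\delta'=2F_{\mathbf x'}(\mu')\le2F_{\mathbf x''}(\mu')\le\delta''+2\gamma,$$
so $b'\le b''+2\gamma v/(1-v)$.

The function $G_{\mathbf x''}$ is 2-Lipschitz in $\eta$. It is nondecreasing in $b\ge0$ by convexity of $F_{\mathbf x''}$. It is also 1-Lipschitz in $b$, because its second summand is nonincreasing in $b$. Hence
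$$G_{\mathbf x'}(\mu',b')\le G_{\mathbf x''}(\mu',b')\le G_{\mathbf x''}(\mu'',b'')+2\gamma+\frac{2\gamma v}{1-v}=G_{\mathbf x''}(\mu'',b'')+\frac{2\gamma}{1-v}.$$
Substitution in (14) completes the proof. ■

**THEOREM 7:** Let the returns be integrable and let (4) hold. Then the objective of (6) is SSD consistent. Let $\mathbf x^0$ be optimal in (6), with mean $\mu$ and absolute deviation $\delta$. Every $\mathbf x'\in Q$ with $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x^0}$ has the following properties.

(a) Its mean is $\mu$, its absolute deviation is $\delta$, and $F_{\mathbf x'}=F_{\mathbf x^0}$ at all the targets
$$\mu\pm\frac{l}{2^k-l}\,\delta,\qquad l=0,\dots,2^k-1. \tag{15}$$
If $\theta<1$, then also $\bar\delta_i(\mathbf x')=\bar\delta_i(\mathbf x^0)$ for $i=1,\dots,m$.

(b) With probability one, none of the targets (15) lies strictly between $R_{\mathbf x'}$ and $R_{\mathbf x^0}$.

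(c) If $|R_{\mathbf x^0}-\mu|\le B$ almost surely, then
$$2\Delta(\mathbf x',\mathbf x^0)\le E|R_{\mathbf x'}-R_{\mathbf x^0}|\le2^{2-k}B.$$
If $R_{\mathbf x^0}$ only has finite variance, the last bound may be replaced by $2^{(3-k)/2}\sigma(\mathbf x^0)$.

In particular, for returns in $[0,1]$ every optimal portfolio of (6) is $2^{1-k}$-efficient.

**PROOF:** Consistency follows from Propositions 1, 3 and 6.

(a) Passing from $\mathbf x^0$ to $\mathbf x'$ decreases neither $f$ nor any $\nu_{l/N}$. Since $\mathbf x^0$ is optimal, each $\nu_{l/N}$ is unchanged, and so is $f$ when $\theta<1$. As $\nu_0=\mu_1$, Proposition 1 shows that the means agree, and hence so do the absolute deviations. By (14), the nonnegative function $F_{\mathbf x^0}-F_{\mathbf x'}$ sums to zero over each pair of targets (15), so it vanishes there. The last assertion follows from Proposition 1 and $\alpha_m>0$.

(b) By (2), part (a) also applies to the feasible portfolio $\bar{\mathbf x}=(\mathbf x^0+\mathbf x')/2$. Hence, for each target $\eta$ in (15), the nonnegative random variable
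$$\tfrac12(\eta-R_{\mathbf x^0})_++\tfrac12(\eta-R_{\mathbf x'})_+-(\eta-R_{\bar{\mathbf x}})_+$$
has mean zero. It is positive whenever $\eta$ lies strictly between the two returns.

(c) Put $Z=R_{\mathbf x^0}-\mu$ and $Z'=R_{\mathbf x'}-\mu$. Since the means agree,
$$F_{\mathbf x^0}(\eta)-F_{\mathbf x'}(\eta)\le E(Z'-Z)_+=\tfrac12E|Z'-Z|.$$
If $\delta=0$, then $Z=Z'=0$ almost surely. Otherwise set $U=|Z|/(|Z|+\delta)$ and $U'=|Z'|/(|Z'|+\delta)$. By (b), almost surely $ZZ'\ge0$ and no multiple of $1/N$ lies strictly between $U$ and $U'$. Thus $|U-U'|\le1/N$, and
$$|Z-Z'|=\frac{|U-U'|\,(|Z|+\delta)(|Z'|+\delta)}{\delta}\le\frac{(|Z|+\delta)(|Z'|+\delta)}{N\delta}. \tag{16}$$
In the bounded case, $|Z|+\delta\le2B$ and $E(|Z'|+\delta)=2\delta$. So $E|Z-Z'|\le4B/N$.

In the case of finite variance, write $\sigma=\sigma(\mathbf x^0)$. By (1), $\sigma(\mathbf x')\le\sigma$. The Cauchy–Schwarz inequality and (16) give
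$$E|Z-Z'|\le\frac{\sigma^2+3\delta^2}{N\delta}\le\frac{4\sigma^2}{N\delta}.$$
Also $E|Z-Z'|\le2\delta$. The geometric mean of these two bounds is $\sigma\sqrt{8/N}$. ■

For unequal probabilities, $g$ may take different values at identically distributed returns, so consistency is not available for the ordered model. On a convex feasible set it is not needed. It suffices that the objective increases under a small step toward a dominating portfolio. The proof draws on the classical link between efficiency and marginal values that decrease with the return [5, 17].

**THEOREM 8:** In the scenario case with arbitrary positive probabilities, let (4) and (12) hold. Then every optimal portfolio $\mathbf x^0$ of (13) is efficient under SSD. Moreover, any $\mathbf x'\in Q$ with $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x^0}$ has the same return as $\mathbf x^0$ in every scenario. The model has size $2mT+O(T\log T)$.

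**PROOF:** The size follows from Proposition 5. Suppose that $R_{\mathbf x'}\succeq_{SSD}R_{\mathbf x^0}$ and that the return vectors $\mathbf y'$ and $\mathbf y^0$ differ. Number the scenarios in nondecreasing order of $y^0_t$, breaking ties in nondecreasing order of $y'_t$. For small $\tau>0$, the return vector $\mathbf y^\tau$ of $\mathbf x^\tau=(1-\tau)\mathbf x^0+\tau\mathbf x'$ is then nondecreasing too.

Put $A_i=\sum_{t\le i}p_t(y'_t-y^0_t)$. For $\eta=y^0_i$,
$$\sum_{t\le i}p_t(\eta-y'_t)\le F_{\mathbf x'}(\eta)\le F_{\mathbf x^0}(\eta)=\sum_{t\le i}p_t(\eta-y^0_t).$$
Hence every $A_i$ is nonnegative. At least one is positive, since $\mathbf y'\ne\mathbf y^0$.

Let $\rho_i=w_i/p_i$ and $\rho_{T+1}=0$. Condition (12) gives $\rho_1>\dots>\rho_T>\rho_{T+1}$, whatever the numbering of the scenarios. Summation by parts yields
$$g(\mathbf y^\tau)-g(\mathbf y^0)=\tau\sum_{i=1}^T(\rho_i-\rho_{i+1})A_i>0.$$
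By (2) and Proposition 1, $f(\mathbf x^\tau)\ge f(\mathbf x^0)$. Since $\mathbf x^\tau\in Q$ and $\theta>0$, this contradicts the optimality of $\mathbf x^0$. ■

Both extensions can serve purely to break ties, leaving the preferences expressed by the $\lambda_i$ in force.

**PROPOSITION 9:** Fix scenario data and all parameters other than $\theta$. For all sufficiently small $\theta>0$, every optimal portfolio of (6) or (13) is optimal in the m–MAD model.

**PROOF:** Divide $Q$ into finitely many polytopes on each of which both terms of the objective are affine. There are finitely many vertices. For small $\theta$, each vertex that fails to maximize $f$ has a smaller objective value than a fixed maximizer of $f$. So all optimal vertices maximize $f$. Every optimal portfolio is a convex combination of optimal vertices of one of the polytopes, and therefore maximizes $f$ too. ■

## 5. THE SIZE OF LP MODELS THAT GUARANTEE EFFICIENCY

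An LP model (5) *guarantees $\varepsilon$-efficiency* if, for all returns in $[0,1]$ and all feasible sets, each of its optimal portfolios is $\varepsilon$-efficient. We assume nothing else about the model. In particular, it need not be symmetric, homogeneous or SSD consistent. The proof below starts from a count of faces, as does Goemans' lower bound for the permutahedron [6].

**THEOREM 10:** Let an LP model of size $M$ guarantee $\varepsilon$-efficiency for $T$ scenarios.

(a) If $\varepsilon=0$, then $M\ge\log_2T!$, whatever the probabilities are.

(b) If $\varepsilon>0$ and the scenarios are equally likely, then
$$M\ge\frac T2\Big(\log_2\min\{T^2,1/\varepsilon\}-13\Big).$$

Both bounds hold even if the guarantee is required only for two securities without side constraints.

**PROOF:** The dual of (5) has a feasible polyhedron that does not depend on $\mathbf y$. It is described by equations and $M$ sign constraints, so it has at most $2^M$ minimal faces. Choose a point in each. A finite dual optimum is attained on an entire minimal face. Hence, on $[0,1]^T$, the function $\varphi$ is the minimum of at most $2^M$ affine functions, which we call pieces.

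Let a piece with gradient $\mathbf a$ be active at $\mathbf y\in[0,1]^T$. We use the following observation.

(∗) If $\mathbf y'\in[0,1]^T$ and $\mathbf a^{\top}\mathbf y'\le\mathbf a^{\top}\mathbf y$, then in the problem with two securities returning $\mathbf y$ and $\mathbf y'$, the first security is optimal.

Indeed, the piece bounds $\varphi$ from above and does not increase along the segment from $\mathbf y$ to $\mathbf y'$.

(a) Consider the $T!$ rearrangements of $(1/T,2/T,\dots,1)$. If $2^M<T!$, two of them have a common active piece, with gradient $\mathbf a$. They order some pair of scenarios in opposite ways. Name this pair $s,t$ so that $a_s/p_s\le a_t/p_t$, and let $\mathbf y$ be the one of the two vectors with $y_s<y_t$.

Form $\mathbf y'$ by replacing $y_s$ and $y_t$ with their probability-weighted mean $\bar y$. Then
$$\mathbf a^{\top}(\mathbf y'-\mathbf y)=p_s(\bar y-y_s)\Big(\frac{a_s}{p_s}-\frac{a_t}{p_t}\Big)\le0.$$
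By (∗), $\mathbf y$ is optimal. By Jensen's inequality $\mathbf y'$ dominates $\mathbf y$, with a strictly smaller shortage at $\bar y$. This contradicts the guarantee.

(b) Put $L=\min\{T^2,1/\varepsilon\}$. We may assume $L\ge8$. Let $K=\lfloor\sqrt{L/8}\rfloor$, so that $1\le K\le T$ and $8\varepsilon K^2\le1$. For each piece, fix an ordering of the scenarios along which its gradient is nonincreasing.

Take any $\mathbf y\in\{0,1/K,\dots,1\}^T$ and choose an active piece, with gradient $\mathbf a$. Let $\mathbf y^*$ be the rearrangement of $\mathbf y$ that is nondecreasing along the ordering of this piece, and put $\mathbf y'=(\mathbf y+\mathbf y^*)/2$. The rearrangement inequality gives $\mathbf a^{\top}\mathbf y'\le\mathbf a^{\top}\mathbf y$, so $\mathbf y$ is optimal by (∗). Since $\mathbf y^*$ has the same distribution as $\mathbf y$, convexity of the expected shortage shows that $\mathbf y'$ dominates $\mathbf y$.

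The two shortage functions therefore differ by at most $\varepsilon$. They coincide outside $[0,1]$, because the means agree. By (1),
$$\frac1{4T}\sum_t(y_t-y^*_t)^2=\sigma^2(\mathbf y)-\sigma^2(\mathbf y')\le2\varepsilon .$$
Hence the integer vector $\mathbf e=K(\mathbf y-\mathbf y^*)$ satisfies $\sum_t|e_t|\le\sum_te_t^2\le T$. The number of such vectors is at most
$$2^T\Big(\sum_{j\in\mathbb Z}2^{-|j|}\Big)^T=6^T.$$
For a given piece there are at most $\binom{T+K}{K}\le4^T$ possible vectors $\mathbf y^*$. Since $\mathbf y^*$ and $\mathbf e$ determine $\mathbf y$,
$$(L/8)^{T/2}\le(K+1)^T\le2^M\,24^T .$$
The bound follows from $8\cdot24^2<2^{13}$. ■

Taking $\theta=1$ in Theorems 7 and 8, with $k=\lceil\log_2(1/\varepsilon)\rceil+1$ in the former, gives the matching upper bounds.

**COROLLARY:** For any positive scenario probabilities, the least size of an LP model that guarantees efficiency under SSD is $\Theta(T\log T)$. For equally likely scenarios and $0<\varepsilon\le1$, the least size $M(T,\varepsilon)$ that guarantees $\varepsilon$-efficiency satisfies
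$$\frac T2\Big(\log_2\min\{T^2,1/\varepsilon\}-13\Big)\le M(T,\varepsilon)\le\min\Big\{2T\Big(\log_2\frac1\varepsilon+3\Big),\ CT\log T\Big\},$$
where $C$ is an absolute constant. Thus $M(T,\varepsilon)=\Theta(T\log\min\{T,1/\varepsilon\})$, with absolute constants, whenever $\min\{T,1/\varepsilon\}\ge2^{14}$.

## 6. DISCUSSION

A level of the m–MAD recursion and a level of folding each cost $2T$ inequalities. No number of levels of the first kind brings the worst-case loss below $1/12$ for returns in $[0,1]$. Each level of the second kind halves the bound on that loss. By Theorem 10, for equally likely scenarios the loss of an LP model cannot fall faster than exponentially in its size per scenario until the size reaches order $T\log T$. At that order the ordered model removes the loss entirely.

The two extensions have different merits. The folded model is defined for all integrable returns, scales itself to the portfolio, and is exactly SSD consistent. Exact consistency is not guaranteed if one merely applies the approximation of [4] to a conic mean–risk model. The consistency and part (a) of Theorem 7 do not use convexity of $Q$, so they also hold under integer constraints.

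The ordered model does use convexity. For unequal probabilities its weights span a range of at least $\kappa^{T-1}$, which may call for high-precision arithmetic. The networks of [1] also have large constants, and those of Batcher [2] give a more practical size of $O(T\log^2T)$. We have made no computational tests, and our claims concern formulation size rather than solution time.

The lower bounds apply to linear programs only, since a strictly concave increasing utility gives exact efficiency in a nonlinear program. Within LP models, we leave open whether size $O(T\log T)$ suffices for arbitrary probabilities if the objective must both guarantee exact efficiency and be SSD consistent.
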